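\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Minimax Rate and Efficiency Bound for Linear Functionals of a Principal Component across the Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear functionals of a principal component, such as its loadings, are usually estimated by correcting the bias of the sample eigenvector. Existing optimality theory requires a signal far above the Baik--Ben Arous--P\'ech\'e threshold. For the rank-one Gaussian spiked model, we determine the minimax rate for every sample size, dimension and signal strength, up to universal constants. When the dimension is proportional to the sample size $n$, the rate is $n^{-1/2}$ above the threshold, $n^{-1/3}$ at it and $n^{-1/4}$ below it. The rate is attained by stretching the data along the direction of interest and computing the largest eigenvalue. In the proportional regime we also find the exact efficiency bound, on both sides of the threshold, and an explicit estimator that attains it. The bias-corrected sample eigenvector is strictly inefficient there, by an unbounded factor near the threshold.
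\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is one of the basic methods of unsupervised learning. Often the object of interest is a single number attached to the leading component, such as the loading of a feature or the projection on a given contrast. Such a number may be estimable even when the whole component is not.

Consider the spiked model of Johnstone \cite{J}. The rows of the $n\times p$ matrix $X$ are independent $N(0,\Sigma)$ vectors, where
\begin{equation}\label{model}
\Sigma=I_p+\lambda vv\T,\qquad \|v\|=1,\quad \lambda>0 .
\end{equation}
Given a unit vector $\xi$, we wish to estimate
\[
a=|\langle \xi,v\rangle| .
\]
The absolute value is needed because the sign of $v$ is not identified. Let $u_1$ be the leading eigenvector of $S=X\T X/n$. For fixed $p$ and $0<a<1$, the estimator $|\langle\xi,u_1\rangle|$ is efficient, with asymptotic variance $V_0/n$, where
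\begin{equation}\label{V0}
V_0=\frac{(1+\lambda)(1-a^2)}{\lambda^2}.
\end{equation}
When $\gamma=p/n$ is of order one, this estimator is biased. If moreover $\lambda\le\sqrt\gamma$, then $u_1$ is asymptotically orthogonal to $v$. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP,Paul}.

Two papers are closest to our question. Koltchinskii, L\"offler and Nickl \cite{KLN} treat general covariance operators. They show that bias correction restores classical efficiency if the effective rank $\tr\Sigma/\|\Sigma\|$ is $o(n)$. In \eqref{model} with fixed $\lambda$, this means $p=o(n)$. Li, Cai, Poor and Chen \cite{LCPC} allow several spikes with small gaps. They obtain minimax rates up to logarithmic factors when the signal is far above the threshold. Nearer the threshold, the sample eigenvector itself is well understood \cite{BKYY,BDWW}, and \cite{BW} describes it in the critical window of a Wigner model. Those results do not limit what other estimators can do. They leave open the best accuracy near and below the threshold, and the bound that replaces \eqref{V0} when $p$ is proportional to $n$. We answer both questions for model \eqref{model}:
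\begin{itemize}
\item We find the minimax rate for all $n\ge1$, $p\ge2$ and $\lambda>0$, with no logarithmic loss. The lower bound reduces the problem to the delocalization of $v$ in the sample eigenbasis. The upper bound plants a second spike along $\xi$ and reads $a$ from the repulsion between the two spikes.
\item For $p/n\to\gamma\in(0,\infty)$ and unknown $\lambda$, we give the local asymptotic minimax variance in closed form, together with an estimator that attains it. For $0<a<1$ this variance is finite at and below the threshold. Above the threshold it is strictly smaller than the variance of bias-corrected PCA.
\end{itemize}

\paragraph{Paper Organization.} Section \ref{s2} states the minimax rate. Section \ref{s3} constructs the estimators: Subsection \ref{s31} gives finite-sample bounds, Subsection \ref{s32} studies a family of bias corrections, and Subsection \ref{s33} selects its efficient member. Section \ref{s4} compares the variances numerically, and Section \ref{s5} concludes. The proofs are in the Appendix.

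\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max\{x,0\}$. A scalar added to a matrix stands for a multiple of the identity. The relation $x\asymp y$ means that $x/y$ lies between two positive constants. The eigenvalues of $X\T X$ are $\ell_1\ge\dots\ge\ell_p$, with orthonormal eigenvectors $u_1,\dots,u_p$ chosen as functions of $X$.

\section{Minimax rate across the transition}\label{s2}

Put
\[
\gamma=\frac pn,\qquad N=\min\{n,p\},\qquad \kappa=\frac{\lambda^2}{\gamma},\qquad
\eta=\max\bigl\{1-\min(\kappa,\kappa^{-1}),\,N^{-1/3}\bigr\}.
\]
The BBP threshold is $\kappa=1$. The number $\eta$ is the distance to it, cut off at the width of the critical window. Define
\[
\rho=\begin{cases}\left(\dfrac{1+\lambda}{n\lambda^2\eta}\right)^{1/2},&\kappa\ge1,\\[3mm]
\left(\dfrac{\eta}{n\lambda^2}\right)^{1/4},&\kappa<1.\end{cases}
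\]

\begin{assumption}\label{a1}
The data follow \eqref{model} with $n\ge1$, $p\ge2$ and $\lambda>0$.
\end{assumption}

We measure the difficulty of the problem by the minimax radius
\[
\R(\lambda)=\inf\Bigl\{t>0:\ \text{some }\hat a\text{ satisfies }\sup_{\|v\|=1}P_{\lambda,v}(|\hat a-a|>t)\le\tfrac14\Bigr\}.
\]
The estimator may be randomized and may use $\lambda$. By rotation, $\R(\lambda)$ does not depend on $\xi$.

\begin{theorem}[Minimax rate]\label{t1}
There are universal constants $c,C>0$ such that, under Assumption \ref{a1},
\[
c\,r\le \R(\lambda)\le C\,r,\qquad r=\min\Bigl\{1,\ \rho+\frac1{\sqrt{n(1+\kappa)}}\Bigr\}.
\]
\end{theorem}

\begin{remark}
The two formulas for $\rho$ agree in order at $\kappa=1$, where $\rho\asymp p^{-1/4}N^{-1/12}$. The term $\rho$ is the cost of telling a small loading from zero. The other term comes from loadings of order one.
\end{remark}

\begin{corollary}[Three exponents]
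Let $p\asymp n$ and $\lambda\asymp1$. Then $\R(\lambda)\asymp n^{-1/2}$ if $\liminf\kappa>1$, $\R(\lambda)\asymp n^{-1/3}$ if $\kappa=1+O(n^{-1/3})$, and $\R(\lambda)\asymp n^{-1/4}$ if $\limsup\kappa<1$.
\end{corollary}

\begin{example}
Let $p=n$ and $0<b\le1/3$. The rate is $n^{-(1-b)/2}$ for $\lambda=1+n^{-b}$ and $n^{-(1+b)/4}$ for $\lambda=1-n^{-b}$.
\end{example}

Thus every exponent between $1/4$ and $1/2$ occurs. The next example shows that a large effective rank does not by itself rule out the parametric rate.

\begin{example}
Let $\lambda\to\infty$ and $p=n\lambda^2/2$. The effective rank has order $n\lambda\gg n$, yet $\R(\lambda)\asymp n^{-1/2}$.
\end{example}

\section{Estimation by a planted spike}\label{s3}

For $\tau\ge0$ let $W_\tau=I_p+(\sqrt{1+\tau}-1)\xi\xi\T$. The rows of $XW_\tau$ have covariance $W_\tau\Sigma W_\tau$. Linear maps that alter spiked eigenvalues have also been used in classification \cite{ZPYH}.

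On a plane containing $v$ and $\xi$, the matrix $W_\tau\Sigma W_\tau$ has trace $2+\lambda+\tau+\lambda\tau a^2$ and determinant $(1+\lambda)(1+\tau)$. Its largest eigenvalue $1+H$ therefore satisfies
\begin{equation}\label{quad}
(H-\lambda)(H-\tau)=a^2\lambda\tau(1+H),\qquad H\ge\max\{\lambda,\tau\}.
\end{equation}
If $\tau=\lambda$, the shift $H-\lambda$ is of first order in $a$. This makes small loadings visible.

Let $\psi(h)=(1+h)(1+\gamma/h)$, the usual map from a population spike to a sample outlier. It increases on $[\sqrt\gamma,\infty)$. Let $\psi^{-1}$ be its inverse there, extended by the value $\sqrt\gamma$ below $\psi(\sqrt\gamma)$. Define
\[
\hat h(\tau)=\psi^{-1}\bigl(\|XW_\tau\|^2/n\bigr),\qquad
\hat a(l,\tau)=\min\Biggl\{1,\ \sqrt{\frac{(\hat h(\tau)-l)_+\,(\hat h(\tau)-\tau)_+}{l\,\tau\,(1+\hat h(\tau))}}\Biggr\},
\]
and put $\hat\lambda=\hat h(0)$.

\subsection{Non-asymptotic error}\label{s31}

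For $h\ge\sqrt\gamma$ write
\[
q(h)=\frac{\sqrt\gamma}{h},\qquad \varepsilon(h)=\max\{1-q(h),N^{-1/3}\},\qquad e(h)=\frac{q(h)}{\sqrt{n\,\varepsilon(h)}} .
\]
The analysis rests on the following lemma.

\begin{lemma}[Recovery of the largest spike]\label{l1}
Let $k\in\{1,2\}$, let $Y$ be a fixed $n\times k$ matrix, and let $Z$ be an $n\times(p-k)$ standard Gaussian matrix. Put $h=\max\{\|Y\|^2/n-1,\sqrt\gamma\}$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\bigl|\psi^{-1}(\|[Y,Z]\|^2/n)-h\bigr|\le C_\alpha(1+h)e(h)\le 2C_\alpha hN^{-1/3},
\]
where $C_\alpha$ depends only on $\alpha$.
\end{lemma}

\begin{remark}
Outlier bounds on this scale appear in \cite{BKYY}, with an extra small power of $N$ and for $\log p\asymp\log n$. Theorem \ref{t1} needs a version with neither restriction.
\end{remark}

\begin{theorem}[Error of the planted-spike estimator]\label{t2}
Under Assumption \ref{a1}, each of the following holds with probability at least $1-\alpha$, with $C_\alpha$ depending only on $\alpha$.
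\begin{enumerate}
\item[(i)] Take $\tau=\lambda$ if $\kappa\ge1$ and $\tau=(1+\eta)\sqrt\gamma$ if $\kappa<1$. Then $|\hat a(\lambda,\tau)-a|\le C_\alpha(\rho+n^{-1/2})$.
\item[(ii)] If $\kappa\ge1$, then $|\hat a(\hat\lambda,\hat\lambda)-a|\le C_\alpha\{\rho+(n\kappa\eta)^{-1/2}\}$.
\end{enumerate}
\end{theorem}

Part (i) for $\kappa\le2$ and part (ii) for $\kappa>2$ give the upper bound in Theorem \ref{t1}. The estimator in (ii) does not use $\lambda$. Since $(n\kappa\eta)^{-1}\le\gamma\rho^2$, it is rate optimal for all $\kappa\ge1$ when $p=O(n)$.

\subsection{Bias correction}\label{s32}

We now turn to exact constants, with $\lambda$ unknown.

\begin{assumption}\label{a2}
As $n\to\infty$, the numbers $p/n$ and $\lambda$ converge to limits in $(0,\infty)$, and $a$ converges to a limit in $(0,1)$.
\end{assumption}

In limit formulas, $\gamma,\lambda,a$ denote the limits. Statistics and centerings use the values at stage $n$. For $0<t<\gamma^{-1/2}$ and $h=1/t$, set
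\[
T_n(t)=\frac{t}{(h+\gamma)\,\xi\T\{\psi(h)-S\}^{-1}\xi-1},\qquad \tilde a(t)=|T_n'(t)|^{-1/2},
\]
with $T_n$ extended by continuity at the poles of the resolvent. The change of variable $\psi$ is the one used in G-estimation \cite{M}. The limit of $T_n$ is the line $(1-\lambda t)/(\lambda a^2)$, so its slope at any point estimates $-a^{-2}$.

When $\hat\lambda>\sqrt\gamma$, the point $1/\hat\lambda$ is a zero of $T_n$. Taking the residue of the resolvent there gives
\begin{equation}\label{pca}
\tilde a(1/\hat\lambda)=|\langle\xi,u_1\rangle|\sqrt{\frac{1+\gamma/\hat\lambda}{1-\gamma/\hat\lambda^2}} .
\end{equation}
This is bias-corrected PCA, based on the overlap formula of \cite{Paul}.

\begin{theorem}[Asymptotic normality]\label{t3}
Under Assumption \ref{a2}, suppose $\hat t\to t\in(0,\gamma^{-1/2})$ in probability. Then $\sqrt n\{\tilde a(\hat t)-a\}\Rightarrow N(0,V(t))$, where
\[
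V(t)=\frac{(1-a^2)^2}{2a^2\lambda^4}\Bigl[\frac{2\lambda^2(d^2+k)}{D}-\frac{4\lambda\gamma t\,dk}{D^2}+\frac{\gamma(1+\gamma t^2)k^2}{D^3}\Bigr],
\]
with $d=1-\lambda t$, $D=1-\gamma t^2$, $k=\omega+d^2$ and $\omega=(1+\lambda)a^2/(1-a^2)$.
\end{theorem}

\subsection{Selection of the parameter}\label{s33}

Let $h_*$ be the larger root of
\begin{equation}\label{hstar}
(h-\lambda)(h\lambda-\gamma)=\gamma\omega h .
\end{equation}
Then $h_*>\max\{\lambda,\gamma/\lambda\}\ge\sqrt\gamma$. Define
\begin{equation}\label{Vstar}
V_*=\frac{(1-a^2)^2(h_*^2-\lambda^2)}{2a^2\gamma\lambda^2}=V_0\,\frac{h_*(h_*+\lambda)}{2(h_*\lambda-\gamma)} .
\end{equation}
By the law of large numbers, the statistics $m_1=\xi\T S\xi-1$ and $m_2=\xi\T(S-1)^2\xi-\gamma\,\xi\T S\xi$ converge to $\lambda a^2$ and $\lambda^2a^2$. Substituting $m_2/m_1$ for $\lambda$ and $m_1^2/m_2$ for $a^2$ in \eqref{hstar} gives a consistent estimator $\hat h_*$.

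\begin{theorem}[Efficiency bound]\label{t4}
Under Assumption \ref{a2}, $\sqrt n\{\tilde a(1/\hat h_*)-a\}\Rightarrow N(0,V_*)$. Conversely, fix $\lambda>0$ and $a\in(0,1)$. For every sequence of estimators and every continuous nondecreasing $L:[0,\infty)\to[0,\infty)$,
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup\ \E_{\lambda',v'}L\bigl(\sqrt n\,|\hat a-a'|\bigr)\ \ge\ \E L\bigl(|N(0,V_*)|\bigr).
\]
Here $a'=|\langle\xi,v'\rangle|$, and the supremum is over all $(\lambda',v')$ with $|\lambda'-\lambda|+|a'-a|\le M/\sqrt n$.
\end{theorem}

\begin{remark}
As $\gamma\to0$, $V_*$ tends to the classical bound $V_0$. If $\lambda<\sqrt\gamma$, then $V_*$ has order $a^{-2}$ as $a\to0$. This agrees with the worst-case rate $n^{-1/4}$.
\end{remark}

\begin{corollary}[Inefficiency of bias-corrected PCA]\label{c2}
Under Assumption \ref{a2} with $\lambda>\sqrt\gamma$, the estimator \eqref{pca} has asymptotic variance
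\[
V_{\rm PCA}=\frac{(1+\lambda)(1-a^2)}{\lambda^2-\gamma}+\frac{a^2\gamma(1+\lambda)^2(\lambda^2+\gamma)}{2(\lambda^2-\gamma)^3}>V_* ,
\]
and $V_{\rm PCA}/V_*\to\infty$ as $\lambda\downarrow\sqrt\gamma$.
\end{corollary}

\section{Numerical comparison}\label{s4}

The table evaluates the three variance formulas at $\gamma=1$ and $a^2=1/2$. The entries are not simulations.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\lambda$&0.5&1&1.25&2&4\\
\midrule
Classical bound $V_0$&3.00&1.00&0.72&0.375&0.156\\
Efficiency bound $V_*$&27.96&3.23&1.79&0.621&0.191\\
Bias-corrected PCA&--&--&20.22&0.917&0.198\\
\bottomrule
\end{tabular}
\end{center}
For strong signals PCA loses little. At $\lambda=1.25$ its variance is about eleven times the optimum.

\section{Conclusion}\label{s5}

For linear functionals of a principal component, the BBP transition changes the minimax rate but, in proportional dimension, does not end consistency. We have found this rate for all parameter values, and the exact local constant in the proportional regime.

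The results concern one spike in Gaussian white noise of known variance. The matching finite-sample upper bound uses $\lambda$ when $\kappa<1$, and also near the threshold when $p\gg n$. Full adaptation to $\lambda$, several spikes and correlated noise remain to be treated.

\section*{Appendix}

In the finite-sample proofs, ``w.h.p.'' means with probability at least $1-\alpha$ for a prescribed $\alpha$. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $\alpha$. Each proof intersects a bounded number of such events.

\subsection*{Proof of Lemma \ref{l1}}

We first bound the resolvent of pure noise. The argument uses the bidiagonal model \cite{DE} and a Riccati recursion, in the tradition of \cite{LR,BV}.

\begin{lemma}\label{l2}
Let $n,p\ge1$. Let $Z$ be an $n'\times p'$ standard Gaussian matrix with $n'\ge1$, $p'\ge0$ and $n-n',\,p-p'\in\{0,1,2\}$. Let $E\subset\mathbb R^{n'}$ be a fixed subspace of dimension at most two. For $s>\sqrt{np}$ put
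\[
q=\frac{\sqrt{np}}{s},\qquad z=\frac{(s+n)(s+p)}{s},\qquad A=(s+n)(z-ZZ\T)^{-1}-I .
\]
There is $K=K(\alpha)\ge1$ such that, if $N(1-q)^3\ge Kq^2$, then w.h.p.
\[
\|Z\|^2<z,\qquad \sup_{x\in E,\ \|x\|=1}|x\T Ax|\le\frac{Kq}{\sqrt{n(1-q)}},\qquad \|A\|_F^2\le\frac{Kn}{1-q}.
\]
\end{lemma}

\begin{proof}
Write $\epsilon=1-q$. Considering $q\le1/2$ and $q>1/2$ separately shows that $N\epsilon^3\ge1/8$.

\emph{The recursion.} Fix a unit vector $x$ and bidiagonalize $Z$ by Householder reflections, starting from $x$. The resulting entries $c_1,c_2,\dots$ are independent chi variables with $p',\,n'-1,\,p'-1,\,n'-2,\dots$ degrees of freedom. Let $m\le3N$ be the first index with zero degrees of freedom. Put $d_k=p$ for odd $k$ and $d_k=n$ for even $k$. Then $c_k^2\sim\chi^2_{d_k-j_k}$, where $(k-1)/2\le j_k\le k/2+2$.

Let $L$ be the symmetric tridiagonal $m\times m$ matrix with $L_{kk}=1+d_k/s$ and $L_{k,k+1}=-c_k/\sqrt s$. Eliminating the even coordinates shows that $L$ is positive definite if and only if $\|Z\|^2<z$, and that $(L^{-1})_{11}=1+x\T Ax$.

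The pivots of $L$, computed from the bottom, are $\pi_k=1+d_k/s-c_k^2/(s\pi_{k+1})$. Write $\pi_k=1+\sqrt{d_k}F_k/s$ and $F_{m+1}=0$. Put $\zeta_k=(d_k-j_k-c_k^2)/\sqrt{d_k}$. Then $F_k=f_k(qF_{k+1})$, where
\begin{equation}\label{ric}
f_k(y)=\sqrt{d_k}-\frac{c_k^2}{\sqrt{d_k}+y}=y+\zeta_k+\frac{j_k-y^2-y\zeta_k}{\sqrt{d_k}+y}.
\end{equation}
The function $f_k$ is nondecreasing for $y>-\sqrt{d_k}$. The $\zeta_k$ are independent and centered, with $\E\zeta_k^4\le60$.

\emph{A good event.} Let $\phi_k=\sum_{i=k}^mq^{i-k}\zeta_i$. Split the indices into blocks of length $\lceil1/\epsilon\rceil$. By Abel summation, $|\phi_k|$ is at most twice the largest absolute partial sum of the $\zeta_i$ in its block, plus $|\phi|$ at the start of the next block. Doob's inequality gives $\E\max\phi_k^4\le C\epsilon^{-2}$ on each block. Hence, for $M\ge1$ and $B=\sqrt{M/\epsilon}$, the event
\[
\phi_k^2\le(B^2+k)/100\quad\text{for all }k
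\]
fails with probability at most $C\sum_{b\ge0}(M+b)^{-2}\le C'/M$. Fix $M$ large and work on this event. Take $K\ge144M$, so that $12qB\le\epsilon\sqrt N$.

\emph{Lower bound on $F_k$.} Put $G_k=\phi_k-B$ and $y=qG_{k+1}$. We have $G_{k+1}^2\le3B^2+k/50$ and $\zeta_k^2\le B^2+k/25$. Therefore $y^2\le N/4$, and
\[
j_k-y^2-y\zeta_k\ge\frac{k-1}{2}-q\Bigl(5B^2+\frac k{20}\Bigr)\ge-6qB^2 .
\]
By \eqref{ric}, $f_k(y)\ge G_k+\epsilon B-12qB^2/\sqrt N\ge G_k$. Downward induction gives $F_k\ge G_k$ and $qF_{k+1}\ge-\sqrt{d_k}/2$ for all $k$. Also $F_1\ge-2B$. So all pivots are at least $1/2$, and $\|Z\|^2<z$.

\emph{Upper bound on $F_1$.} Since $-y^2-y\zeta_k\le\zeta_k^2/4$ for every $y$, \eqref{ric} gives $F_k\le qF_{k+1}+\zeta_k+C(B^2+k)/\sqrt N$. Iterating,
\[
F_1\le\phi_1+CM\epsilon^{-2}N^{-1/2}\le C'M\epsilon^{-1/2}.
\]
As $1+x\T Ax=1/\pi_1$ and $\pi_1=1+qF_1/\sqrt n$, we obtain $|x\T Ax|\le Cq/\sqrt{n\epsilon}$. Applying this to three vectors of $E$ and polarizing gives the supremum bound.

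\emph{The Frobenius norm.} Let $g$ be an independent standard Gaussian vector. Given $Z$, the second moment of $g\T Ag$ is at least $2\|A\|_F^2$. By hypercontractivity, its fourth moment is at most $81$ times the square of the second. The Paley--Zygmund inequality gives $P(|g\T Ag|\ge\|A\|_F\mid Z)\ge1/324$. Thus $P(\|A\|_F>t)\le324\,P(|g\T Ag|>t)$. The bound for $x=g/\|g\|$, with Markov's inequality for $\|g\|^2$, makes the right side at most $\alpha$ for $t=C\sqrt{n/\epsilon}$.
\end{proof}

We now prove Lemma \ref{l1}. Call $h'>\sqrt\gamma$ admissible if $N\{1-q(h')\}^3\ge Kq(h')^2$. For such $h'$, apply Lemma \ref{l2} with $s=nh'$, so that $z=n\psi(h')$, and with $E$ the column space of $Y$. Then w.h.p.
\begin{equation}\label{test}
\|Y\T(z-ZZ\T)^{-1}Y\|=\frac{\|Y\|^2}{n(1+h')}(1+\vartheta),\qquad|\vartheta|\le2Ke(h').
\end{equation}
On this event, $\|[Y,Z]\|^2<z$ if and only if the left side of \eqref{test} is less than one.

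Write $q=q(h)$ and
\[
u=\frac{(1+h)e(h)}{h}=\frac{q}{\sqrt{\varepsilon(h)}}\Bigl(\frac1{\sqrt n}+\frac q{\sqrt p}\Bigr)\le2N^{-1/3}.
\]
If $N(1-q)^3<32Kq^2$, then $q\ge c$ and $\varepsilon(h)\le CN^{-1/3}$. Hence
\begin{equation}\label{dich}
N(1-q)^3\ge32Kq^2\qquad\text{or}\qquad u\ge cN^{-1/3}\ge c'(1-q).
\end{equation}
Let $M$ be a sufficiently large constant.

For the upper deviation take $h'=h(1+Mu)$. It is admissible in the first case of \eqref{dich} by monotonicity. It is admissible in the second because $\{1-q(h')\}^3/q(h')^2\ge(Mu)^3/(1+Mu)$. Since $e$ is decreasing, \eqref{test} is at most $\{1+2Ke(h)\}/\{1+Me(h)\}<1$. So the estimate is below $h'$.

For the lower deviation, suppose first that $Mu\ge(1-q)/2$. Then $h-\sqrt\gamma\le2Mhu$, which suffices because the estimate is at least $\sqrt\gamma$. Otherwise the first case of \eqref{dich} holds and $\|Y\|^2/n=1+h$. Take $h'=h(1-Mu)$. Then $q(h')\le2q$ and $1-q(h')\ge(1-q)/2$, so $h'$ is admissible and $e(h')\le3e(h)$. Now \eqref{test} is at least $\{1-6Ke(h)\}/\{1-Me(h)\}\ge1$. So the estimate is at least $h'$. \qed

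\subsection*{Proof of Theorem \ref{t1}}

The upper bound follows from Theorem \ref{t2}. For the lower bound, note that $\R(\lambda)$ is nonincreasing. Indeed, adding independent Gaussian noise to $X$ and rescaling lowers $\lambda$ and keeps $v$.

\begin{lemma}\label{l3}
For universal constants $c,c_0>0$:
\begin{enumerate}
\item[(a)] $\R(\lambda)\ge c\min\{1,\sqrt{(1+\lambda)/(n\lambda^2)}\}$;
\item[(b)] $\R(\lambda)\ge c\{n(1+\kappa)\}^{-1/2}$;
\item[(c)] $\R(\lambda)\ge c\min\{1,(n\lambda^2)^{-1/4}\}$ if $\kappa\le c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If two mixtures with loadings $a$ and $a'$ have total variation distance below $1/2$, then $\R(\lambda)\ge|a-a'|/2$.

(a) Compare $v_0\perp\xi$ with $a\xi+\sqrt{1-a^2}\,v_0$. The Kullback--Leibler divergence is $n\lambda^2a^2/\{2(1+\lambda)\}$.

For (b) and (c), write $X=\sqrt\lambda\,gv\T+Z$ with $g\sim N(0,I_n)$. Take $v=a\xi+\sqrt{1-a^2}\,w$, with $w$ uniform on the unit sphere of $\xi^\perp$.

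(b) Compare $a=1/2$ with $a=1/2+t$, where $t\le1/4$, and reveal $g'=ag$. The two laws of $g'$ are within $C\sqrt n\,t$ in total variation. Given $g'$, the column $X\xi$ has the same law in both cases and is independent of the remaining columns $X'$. For those, $\|X'{}\T g'\|^2/\|g'\|^2$ is sufficient. It is a $\chi^2_{p-1}$ variable with noncentrality $\lambda(a^{-2}-1)\|g'\|^2$.

A $\chi^2_d$ law with noncentrality $\theta$ is the mixture of $\chi^2_{d+2J}$ over $J\sim\mathrm{Poisson}(\theta/2)$. The laws $\chi^2_{k+2}$ and $\chi^2_k$ have density ratio $x/k$, so they are within $k^{-1/2}$. Coupling the Poisson variables shows that two noncentral laws are within $|\theta-\theta'|/\sqrt d$. The total distance is thus at most $Ct(\sqrt n+n\lambda/\sqrt p)\le C't\sqrt{n(1+\kappa)}$.

(c) Condition on $\theta=\lambda\|g\|^2$, which is at most $20n\lambda$ with probability at least $0.95$. Let $u=g/\|g\|$, and let primes denote independent copies. The even moments of a coordinate of a uniform unit vector in $\mathbb R^d$ are at most those of $N(0,1/d)$. So the likelihood ratio against pure noise has second moment
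\[
\E e^{\theta\langle u,u'\rangle\langle v,v'\rangle}\le\E e^{\theta^2\langle v,v'\rangle^2/(2n)}\le e^{\theta^2a^4/n}\Bigl(1-\frac{2\theta^2}{n(p-1)}\Bigr)^{-1/2}.
\]
If $\kappa\le c_0$ and $a^4n\lambda^2\le c_0$ with $c_0$ small, the mixture is within $0.1$ of pure noise. Compare $a=0$ with the largest such $a\le1$.
\end{proof}

Near the threshold we use a different argument, in which $\xi$ is random side information about $v$.

\begin{lemma}\label{l4}
Let $\Lambda>0$ be random, let $v$ be independent of $\Lambda$ and uniform on the sphere, and draw $X$ from $P_{\Lambda,v}$. Put $v_j=\langle v,u_j\rangle$. There are universal $c,c_1>0$ such that, if $\Gamma\le c_1$ and
\[
P\Bigl(\Lambda\ge\lambda,\ \sum_jv_j^4\le\Gamma\Bigr)\ge0.95,
\]
then $\R(\lambda)\ge c(p^2\Gamma)^{-1/4}$.
\end{lemma}

\begin{proof}
Necessarily $\Gamma\ge1/p$. Put $t=0.1\,\Gamma^{-1/2}\le\sqrt p$ and $\theta=\sqrt{t/p}/20$. With an independent $g\sim N(0,I_p)$, consider the two hypotheses $\zeta=g$ and $\zeta=\sqrt t\,v+g$.

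Reveal $X$, $\Lambda$ and all the $|v_j|$. The likelihood depends on $v$ only through $\sum_j\ell_jv_j^2$, so the signs of the $v_j$ remain independent and uniform. The conditional chi-square divergence between the two laws of $\zeta$ is therefore
\[
\prod_j\cosh(tv_j^2)-1\le\exp\Bigl(\frac{t^2}2\sum_jv_j^4\Bigr)-1 .
\]
So the two laws of $(X,\Lambda,\zeta)$ are within $0.05+0.04$ in total variation.

Set $\xi=\zeta/\|\zeta\|$. If $c_1$ is small, then $t$ and $p$ are large. With probability at least $0.99$, we then have $|\langle\xi,v\rangle|\le\theta$ under the first hypothesis and $|\langle\xi,v\rangle|\ge5\theta$ under the second.

Suppose $\R(\lambda)<\theta$. When $\Lambda\ge\lambda$, add noise to $X$ to lower its spike to $\lambda$. Given $(v,\Lambda,\zeta)$, the result has law $P_{\lambda,v}$. Apply an estimator of radius $\theta$ for the direction $\xi$, and threshold it at $3\theta$. Each error probability of this test is at most $0.25+0.05+0.01$. Their sum is less than $0.91$, a contradiction.
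\end{proof}

Write $\lambda_x=\sqrt\gamma\,e^x$ and $z_x=n\psi(\lambda_x)=n+p+2\sqrt{np}\cosh x$.

\begin{lemma}\label{l5}
There are universal $c,C_0,\delta_0>0$ such that, for $C_0N^{-1/3}\le\delta\le\delta_0$,
\[
\R(\lambda_{-2\delta})\ge c(\delta/p)^{1/4},\qquad \R(\lambda_{2\delta})\ge c(\delta^2pN)^{-1/4}.
\]
\end{lemma}

\begin{proof}
Take $\alpha=0.001$ for each event below. The constants $c,C$ do not depend on $C_0$ and $\delta_0$, once $C_0$ is large and $\delta_0$ is small.

\emph{The prior.} We use a prior of the kind introduced by Kiefer and Schwartz \cite{KS}, which cancels the determinant in the likelihood. Write $\Sigma^{-1}=I-ww\T$, where $w=\sqrt\beta\,v$, $\beta=\Lambda/(1+\Lambda)$ and $\Lambda=\lambda_x$. Give $w\in\mathbb R^p$ the density proportional to
\[
(1-\|w\|^2)^{-n/2}e^{-z_\delta\|w\|^2/2}\quad\text{on the ball }\{x\le\bar x\},
\]
where $\bar x=0$ or $\bar x=3\delta$. The induced density $\pi$ of $x$ satisfies
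\[
(\log\pi)'(x)=m(x)(\cosh x-\cosh\delta)-\beta,\qquad m(x)=\sqrt{np}\,\beta(1-\beta).
\]
Here $N/4\le m(0)\le N$ and $e^{-|x|}\le m(x)/m(0)\le e^{|x|}$.

Put $L=m(0)\delta^3\ge C_0^3/4$. For $|y|\le3$ with $\delta y\le\bar x$,
\[
\log\pi(\delta y)=\text{const}+\tfrac L2\{y^3/3-y+\vartheta(y)\},\qquad|\vartheta(y)|\le0.01 .
\]
For $y\le-3$ the derivative of $\log\pi(\delta y)$ is at least $L$, because $e^{-u}(\cosh u-\cosh\delta)$ increases in $u>0$. The cubic is maximal at $y=-1$ on $(-\infty,0]$, and at $y=3$ on $(-\infty,3]$. Hence, for large $C_0$, w.h.p.\ $x\in[-2\delta,0]$ if $\bar x=0$, and $x\in[2\delta,3\delta]$ if $\bar x=3\delta$. In both cases $\beta\asymp\sqrt p/(\sqrt n+\sqrt p)$.

\emph{The posterior.} In the coordinates $w_j=\langle w,u_j\rangle$, the posterior density is proportional to $\exp\{-\frac12\sum_j(z_\delta-\ell_j)w_j^2\}$ on a centered ball. If $\ell_j<z_\delta$, then given the other coordinates, $w_j$ is a Gaussian variable truncated to a symmetric interval. Thus
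\begin{equation}\label{post}
\E[w_j^4\mid X]\le3(z_\delta-\ell_j)^{-2}\qquad\text{whenever }\ell_j<z_\delta .
\end{equation}

\emph{The coordinates $j\ge2$.} In a basis starting with $v$, write $X=[Y,Z]$ with $Y\sim N(0,(1+\Lambda)I_n)$. Apply Lemma \ref{l2} to $Z\T$, with $n$ and $p$ interchanged and $s=n\lambda_\delta$. By interlacing, $\ell_{j+1}$ is at most the $j$th eigenvalue of $Z\T Z$. So w.h.p.\ $\ell_2<z_\delta$ and
\[
\sum_{j\ge2}(z_\delta-\ell_j)^{-2}\le\frac{Cp}{\delta(s+p)^2}.
\]
Since $\beta(s+p)\ge cp$, \eqref{post} and Markov's inequality give $\sum_{j\ge2}v_j^4\le C/(p\delta)$ w.h.p.

\emph{The first coordinate for $\bar x=0$.} W.h.p.\ $\|Y\|^2/n-1\le\sqrt\gamma(1+CN^{-1/2})$. Lemma \ref{l1} then gives $\ell_1\le z_{\delta/2}$, so $z_\delta-\ell_1\ge c\sqrt{np}\,\delta^2$. As $\beta^2np\asymp pN$, \eqref{post} gives, w.h.p.,
\[
v_1^4\le\frac{C}{pN\delta^4}\le\frac C{p\delta}.
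\]

\emph{The first coordinate for $\bar x=3\delta$.} W.h.p.\ $\|Y\|^2/n-1\in[\lambda_\delta,\lambda_{4\delta}]$, and Lemma \ref{l1} gives $\ell_1\ge z_0$. Put $z=z_{6\delta}$. We have $(1+\lambda_{4\delta})/\sqrt{n\delta}\le CC_0^{-3/2}\sqrt\gamma\,\delta$. Hence \eqref{test} gives, w.h.p.,
\[
Y\T(z-ZZ\T)^{-1}Y\le\frac{1+\lambda_{5\delta}}{1+\lambda_{6\delta}} .
\]
So $\ell_1<z$, and by the Schur complement formula,
\[
\frac{v_1^2}{z-\ell_1}\le v\T(z-X\T X)^{-1}v=\frac1{z\{1-Y\T(z-ZZ\T)^{-1}Y\}}\le\frac{C}{(\sqrt{np}+p)\,\delta}.
\]
Since $z-\ell_1\le z-z_0\le C\sqrt{np}\,\delta^2$, we obtain $v_1^4\le C\delta^2N/p$.

Finally, $1/(p\delta)\le\delta^2N/p\le\delta_0^2$. So Lemma \ref{l4} applies, with $\Gamma=C/(p\delta)$ in the first case and $\Gamma=C\delta^2N/p$ in the second.
\end{proof}

By Lemma \ref{l3}(b), it remains to show that $\R(\lambda)\ge c\min\{1,\rho\}$. Write $\lambda=\lambda_x$. If $\kappa\le c_0$, use Lemma \ref{l3}(c). If $x\ge2\delta_0$, then $\eta\asymp1$ and Lemma \ref{l3}(a) applies.

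In the remaining range $\kappa\asymp1$. If $C_0N^{-1/3}>\delta_0$, then $p$ or $n$ is bounded, and Lemma \ref{l3}(a) or (b) gives $\R(\lambda)\ge c$. Otherwise set
\[
\delta=\min\bigl\{\delta_0,\max(|x|/2,\,C_0N^{-1/3})\bigr\}\asymp\eta .
\]
If $x\le-2C_0N^{-1/3}$, then $\lambda\le\lambda_{-2\delta}$, so $\R(\lambda)\ge c(\eta/p)^{1/4}\asymp\rho$. If not, then $\lambda\le\lambda_{2\delta}$, so $\R(\lambda)\ge c(\eta^2pN)^{-1/4}$. For $\kappa\ge1$ this has order $\rho$, because $(1+\lambda)/(n\lambda^2)\asymp(pN)^{-1/2}$. For $\kappa<1$ it has order $\rho$, because then $\eta\asymp N^{-1/3}$. \qed

\subsection*{Proof of Theorem \ref{t2}}

Choose a plane containing $v$ and $\xi$. Let $X_2$ be the two columns of $X$ in that plane. The other columns are independent standard noise, and $W_\tau$ does not change them. So Lemma \ref{l1} applies given $X_2$, with $Y=X_2W_\tau$, whenever $\tau$ is a function of $X_2$.

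We also use the following fact. Suppose $h,h'\ge\sqrt\gamma$ and $|h'-h|\le C(1+h)/\sqrt n$. Then $|q(h')-q(h)|\le2CN^{-1/2}$, and so
\begin{equation}\label{stab}
\varepsilon(h')\asymp\varepsilon(h).
\end{equation}

\emph{Part (i).} W.h.p.\ $\|Y\|^2/n=(1+H)\{1+O(n^{-1/2})\}$. Since $H\ge\tau\ge\sqrt\gamma$, Lemma \ref{l1} and \eqref{stab} give
\[
|\hat h(\tau)-H|\le(1+H)\Delta,\qquad\Delta=\frac{C}{\sqrt{n\,\varepsilon(H)}} .
\]
The claim is trivial for bounded $n$, so we may assume $\Delta\le1/2$. The function $x\mapsto\sqrt{x(x+\tau-\lambda)}$ on $[0,\infty)$ is concave, increasing and zero at zero, hence subadditive. Also, \eqref{quad} implies $\sqrt{1+H}\le\sqrt{1+\tau}+a\sqrt{\lambda\tau}$. Comparing the definition of $\hat a$ with \eqref{quad} therefore gives
\begin{equation}\label{three}
|\hat a-a|\le C\Biggl[\Delta\sqrt{\frac{1+\tau}{\lambda\tau}}+\sqrt{\frac{\Delta(\tau-\lambda)}{\lambda\tau}}+a\Delta\Biggr].
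\end{equation}

We have $\varepsilon(H)\ge\varepsilon(\tau)\ge\eta/2$. If $\kappa\ge1$, the first term is $O(\rho)$ and the second vanishes. If $\kappa<1$, then $(\tau-\lambda)/\tau\le2\eta$. The squares of the first two terms are then at most
\[
\frac{C}{\lambda\sqrt n\,\eta\sqrt N}\qquad\text{and}\qquad\frac{C\sqrt\eta}{\lambda\sqrt n}.
\]
Both are $O(\rho^2)$, since $N\eta^3\ge1$.

For the third term, \eqref{quad} and $\tau\ge\lambda$ give $H\ge\lambda(1+a)$. If $\kappa\ge1$, then $H/\sqrt\gamma\ge1+a$. If $\kappa<1$, then $H/\sqrt\gamma\ge\max\{1+\eta,\,1+a-2\eta\}\ge1+a/3$. So $\varepsilon(H)\ge a/4$, and $a\Delta\le Cn^{-1/2}$.

\emph{Part (ii).} Put
\[
b=\sqrt{1+\lambda},\qquad e_0=(n\kappa\eta)^{-1/2},\qquad\theta=e_0+\frac1{b\sqrt n}.
\]
Then $\theta\le e_0+\rho$ and $b\theta/\lambda\le2\rho$. We may assume that $e_0+\rho$ is below a small constant, since otherwise the claim is trivial.

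Use a basis of the plane that starts with $v$. The QR decomposition gives $X_2\T X_2/n=U\T U$, where w.h.p.
\[
U=\diag(\tilde b,1)+O(n^{-1/2}),\qquad\tilde b=\|Xv\|/\sqrt n\asymp b,\qquad\tilde b^2=b^2\{1+O(n^{-1/2})\}.
\]
Moreover $\tilde\lambda:=\tilde b^2-1\asymp\lambda$. For large $\lambda$ this follows from $\tilde b\asymp b$. For bounded $\lambda$ it follows from $|\tilde\lambda/\lambda-1|\le C\rho$.

For $x,w\ge1$ let $\sigma(x,w)=\|\diag(x,1)W_{w^2-1}\|$, computed on the plane. Multiplying either argument by a factor changes $\sigma$ by at most that factor. We claim that, for any $w\ge1$ determined by $X_2$, w.h.p.
\begin{equation}\label{sig}
\sqrt{1+\hat h(w^2-1)}=\sigma(\tilde b,w)\{1+O(e_0)\}+O(w/\sqrt n).
\end{equation}
Indeed, $\|Y\|/\sqrt n=\sigma(\tilde b,w)+O(w/\sqrt n)$ and $\|Y\|/\sqrt n\ge\tilde b$. So the number $h$ in Lemma \ref{l1} is at least $\max\{\tilde\lambda,\sqrt\gamma\}$, and \eqref{stab} gives $e(h)\le Ce_0$. If the truncation at $\sqrt\gamma$ is active, then $\tilde\lambda<\sqrt\gamma\le\lambda$, so $\kappa\le C$. In that case the truncation changes $\|Y\|^2/n$ by a factor of at most $b^2/\tilde b^2=1+O(e_0)$. This proves \eqref{sig}.

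Taking $w=1$ shows that $\hat b:=\sqrt{1+\hat\lambda}$ lies between $w_\pm=\max\{1,\tilde b(1\pm C\theta)\}$. Since $b^2\theta/\lambda\le\theta+2\rho$ is small, $\hat\lambda\asymp\lambda$. The function $\hat h$ is nondecreasing, so \eqref{sig} at $w_-$ and $w_+$ gives
\[
\hat\sigma:=\sqrt{1+\hat h(\hat\lambda)}=\sigma\{1+O(\theta)\}+O(b/\sqrt n),\qquad\sigma:=\sigma(\hat b,\hat b)\le\hat b+\hat\lambda .
\]
The function $f(x)=(x-\hat b^2/x)_+$ is $2$-Lipschitz on $(0,\infty)$. By \eqref{quad} with both spikes equal to $\hat\lambda$, we have $a=f(\sigma)/\hat\lambda$. By definition, $\hat a=\min\{1,f(\hat\sigma)/\hat\lambda\}$. Hence
\[
|\hat a-a|\le\frac C\lambda\Bigl\{(b+\lambda)\theta+\frac b{\sqrt n}\Bigr\}\le C'(\rho+e_0).\qquad\qed
\]

\subsection*{Proof of Theorem \ref{t3}}

Write $X=[Z_2\Sigma_2^{1/2},Z]$, where $\Sigma_2=\diag(1+\lambda,1)$, $\xi=(a,\sqrt{1-a^2})\T$ in the first two coordinates, and $Z_2,Z$ are independent standard Gaussian matrices. For $h=1/t$ put
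\[
K_t=(1+h)\{\psi(h)-ZZ\T/n\}^{-1},\qquad E_n(t)=\sqrt n\,(Z_2\T K_tZ_2/n-I_2).
\]
We use two standard facts. First, $\|Z\|^2/n\to(1+\sqrt\gamma)^2$. Second, the trace of the resolvent differs from $n$ times the Marchenko--Pastur Stieltjes transform by $O_P(1)$, locally uniformly off $[0,(1+\sqrt\gamma)^2]$; this follows from \cite[Lemma 1.1]{BS} and Cauchy's formula. In our notation, $\tr K_t=n+O_P(1)$ uniformly on a complex neighborhood of the given $t$. The resolvent identity then gives
\[
\frac1n\tr K_tK_{t'}\to\frac{h-h'}{\psi(h)-\psi(h')}=\frac1{1-\gamma tt'}.
\]

Given $Z$, the entries of $E_n$ are Gaussian quadratic forms in matrices of bounded norm. So their finite-dimensional limits are Gaussian. They are analytic in $t$ with bounded second moments, hence tight as analytic functions. Thus $E_n$ converges locally uniformly in law, with all derivatives, to a centered Gaussian process $E$ with
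\[
\operatorname{Cov}\{x\T E(t)x,\ x'{}\T E(t')x'\}=\frac{2(x\T x')^2}{1-\gamma tt'}.
\]

By the Schur complement formula,
\begin{equation}\label{schur}
(h+\gamma)\,\xi\T\{\psi(h)-S\}^{-1}\xi=h\,\xi\T M^{-1}\xi,\qquad M=1+h-\Sigma_2-n^{-1/2}\Sigma_2^{1/2}E_n(t)\Sigma_2^{1/2}.
\end{equation}
Hence $T_n=t\det M/\{h\,\xi\T\operatorname{adj}(M)\xi-\det M\}$. At $E_n=0$ the denominator is $h\lambda a^2\ne0$, even when $h=\lambda$. Expanding,
\[
T_n(t)=\frac{1-\lambda t}{\lambda a^2}-\frac{x_t\T E_n(t)x_t}{\lambda^2a^4\sqrt n}+O_P(n^{-1}),\qquad x_t=\sqrt{1-a^2}\,\bigl(\sqrt\omega,\ 1-\lambda t\bigr)\T .
\]
The expansion is locally uniform and may be differentiated. Its leading term has constant slope $-a^{-2}$, so replacing $t$ by $\hat t$ does not affect the limit. The delta method gives the variance
\[
\frac{(1-a^2)^2}{2a^2\lambda^4}\ \partial_t\partial_{t'}\frac{\{\omega+(1-\lambda t)(1-\lambda t')\}^2}{1-\gamma tt'}\bigg|_{t'=t}=V(t).\qquad\qed
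\]

\subsection*{Proof of Theorem \ref{t4}}

\emph{Attainment.} At $t=1/h_*$, equation \eqref{hstar} reads $k=d\lambda D/(\gamma t)$. The bracket in $V(t)$ becomes
\[
\frac{2d\lambda^3}{\gamma t}+\frac{d^2\lambda^2}{\gamma t^2}=\frac{\lambda^2(h_*^2-\lambda^2)}{\gamma}.
\]
So $V(1/h_*)=V_*$, and Theorem \ref{t3} applies.

\emph{The likelihood of a mixture.} Take $v=a\xi+\sqrt{1-a^2}\,v_\perp$, with $v_\perp$ uniform on the unit sphere of $\xi^\perp$. We show that the resulting two-parameter family is locally asymptotically normal. We evaluate its spherical integral by Gaussian tilting, a method used for rank-one integrals in \cite{GM}; see also \cite{OMH}. Put
\[
\nu=\lambda a^2,\qquad\mu=\lambda(1-a^2),\qquad(A,B)=\frac{(\nu,\mu)}{1+\lambda}.
\]
Let $y=X\xi$ and let $X'$ be the other $p-1$ columns. Against pure noise, the likelihood is $(1-A-B)^{n/2}$ times the average of $\exp(\frac12\|\sqrt A\,y+X'w\|^2)$ over the sphere $\|w\|^2=B$.

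For $z>\|X'\|^2/n$ set
\[
G=(z-X'{}\T X'/n)^{-1},\qquad b=X'{}\T y/n,\qquad\varphi_n(z)=\|y\|^2/n+b\T Gb .
\]
Let $f_A$ be the density of $\|w\|^2$ for $w\sim N(\sqrt A\,Gb,\,G/n)$. Completing the square shows that the likelihood equals
\begin{equation}\label{lik}
C(X,z)\,(1-A-B)^{n/2}B^{-(p-3)/2}e^{n\{A\varphi_n(z)+Bz\}/2}f_A(B).
\end{equation}
The mean of $f_A$ is $M_A(z)=n^{-1}\tr G-A\varphi_n'(z)$, and its variance is $-2M_A'(z)/n$.

\emph{Choice of $z$.} By Lemma \ref{l1}, $\|S\|\le\psi(\max\{\lambda,\sqrt\gamma\})+o_P(1)$. Let $z=\psi(h)$ with $h>\max\{\lambda,\sqrt\gamma\}$. We have $\varphi_n(z)=z-1/\xi\T(z-S)^{-1}\xi$. So the Marchenko--Pastur law and \eqref{schur} give
\[
\frac1n\tr G\to\frac\gamma{h+\gamma},\qquad\varphi_n(z)\to(h+\gamma)\Bigl(\frac1h+\frac\nu{h-\mu}\Bigr)
\]
in probability, locally uniformly and with derivatives. In particular,
\[
-\varphi_n'(z)\to m(h)=\frac{\gamma+\nu(\mu+\gamma)h^2/(h-\mu)^2}{h^2-\gamma}.
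\]

From now on $h=h_*$. Expanding shows that \eqref{hstar} is equivalent to each of
\[
\nu(\mu+\gamma)h=(h-\mu)(h\mu-\gamma),\qquad\frac{\gamma}{h+\gamma}=B\,\frac{h-\lambda}{h-\mu}.
\]
The first identity gives $m(h)=\mu/(h-\mu)$ and $m'(h)=-2\mu/(h-\mu)^2$. The second then gives $M_A(\psi(h))\to B$. Also,
\[
-2M_A'(\psi(h))\to\varsigma:=\frac{2h^2}{h^2-\gamma}\Bigl[\frac\gamma{(h+\gamma)^2}+\frac{2A\mu}{(h-\mu)^2}\Bigr]>0 .
\]
So, with probability tending to one, there is $\hat z$ with $M_A(\hat z)=B$, and $\hat z\to\psi(h)$. We use \eqref{lik} at $z=\hat z$.

\emph{Local asymptotic normality.} Perturb $(A,B)$ by $\theta/\sqrt n$, with $\theta=(\theta_1,\theta_2)$ fixed. With probability tending to one, the eigenvalues of $G$ lie in a fixed compact subset of $(0,\infty)$ and $\|b\|$ is bounded. The centered variable $\sqrt n\|w\|^2$ then has variance tending to $\varsigma$ and higher cumulants tending to zero. Its characteristic function is bounded in modulus by $(1+cu^2/n)^{-(p-1)/4}\le(1+c'u^2)^{-1}$. By Fourier inversion, its density converges uniformly to that of $N(0,\varsigma)$.

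Expanding \eqref{lik}, the log likelihood ratio is $\Delta_n\T\theta-\frac12\theta\T J\theta+o_P(1)$. Here $\Delta_n$ does not depend on $\theta$, and
\[
\theta\T J\theta=\frac{(1+\lambda)^2(\theta_1+\theta_2)^2}{2}-\frac{\gamma\theta_2^2}{2B^2}+\frac{\{\theta_2-m(h)\theta_1\}^2}{\varsigma}.
\]
Given $v_\perp$, the perturbation changes a $2\times2$ covariance matrix by $O(n^{-1/2})$. So the joint laws of $(v_\perp,X)$ are mutually contiguous, and hence so are the laws of $X$. It follows that $\Delta_n$ is tight. By Le Cam's first lemma, each subsequential limit satisfies $\E e^{\Delta\T\theta}=e^{\theta\T J\theta/2}$ for all $\theta$. Therefore $\Delta_n\Rightarrow N(0,J)$.

\emph{The information bound.} Use the coordinates $x_1=\theta_2/B$ and $x_2=(1+\lambda)(\theta_1+\theta_2)$. Put $P=h^2-\gamma$ and $Q=h\lambda-\gamma$. The information matrix becomes $\frac12(D_0+gg\T/U)$, where $D_0=\diag(-\gamma,1)$, $g=(h,-1)\T$ and
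\[
U=\frac{\varsigma(h-\mu)^2}{2B^2}=\frac{h^2}{P}\Bigl[\frac{(h-\lambda)^2}\gamma+2\omega\Bigr]=\frac{P^2-Q^2}{\gamma P}.
\]
It is invertible, since $U+g\T D_0^{-1}g=-Q^2/(\gamma P)\ne0$. The differential of $\log(1-a^2)=\log\{B/(A+B)\}$ is $x_1-x_2/\lambda$. By the Sherman--Morrison formula, the inverse information for this functional is
\[
2\Bigl[\frac1{\lambda^2}-\frac1\gamma+\frac{Q^2/(\gamma\lambda)^2}{Q^2/(\gamma P)}\Bigr]=\frac{2(h^2-\lambda^2)}{\gamma\lambda^2}.
\]
Multiplying by $(1-a^2)^2/(4a^2)$ shows that the inverse information for $a$ is $V_*$.

In a locally asymptotically normal family, the local minimax risk for a differentiable functional is at least the loss of a centered Gaussian whose variance is the inverse information \cite[Theorem 3.11.5]{VW}. The supremum over $v'$ dominates the average over $v_\perp$, so the theorem follows. \qed

\subsection*{Proof of Corollary \ref{c2}}

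Lemma \ref{l1} gives $\hat\lambda\to\lambda$. Theorem \ref{t3} at $t=1/\lambda$, where $d=0$, yields the formula for $V_{\rm PCA}$. Put $x=h_*/(h_*\lambda-\gamma)$ and $x_0=\lambda/(\lambda^2-\gamma)$. Since $h_*>\lambda$, we have $x<x_0$. By \eqref{hstar} and \eqref{Vstar},
\[
\frac{V_*}{V_0}=\lambda x+\frac{\gamma\omega x^2}{2}<\lambda x_0+\frac{\gamma\omega x_0^2}{2}\cdot\frac{\lambda^2+\gamma}{\lambda^2-\gamma}=\frac{V_{\rm PCA}}{V_0}.
\]
As $\lambda\downarrow\sqrt\gamma$, $V_*$ has a finite limit while $V_{\rm PCA}$ diverges. \qed

\end{document}
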